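# The Value of Channel Hopping for Proportional Fairness in Spatial Random Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $N$ backlogged users that share $K$ collision channels on an interference graph using slotted ALOHA, with decisions that are independent across users and slots. We ask how much the optimal geometric mean rate can grow if each user draws a fresh set of at most $M$ channels in every slot instead of keeping a fixed set. We study both general and congested networks. In general networks, the gain over fixed sets of at most $M$ channels, with one attempt probability per user, is at most $3e^{-2/3}\approx1.540$. This constant is sharp for $M=1$ and $M=2$. If each fixed channel has its own attempt probability, the worst-case gain is $1+\sqrt{8/(27M)}+O(M^{-3/4})$. In congested networks, hopping and extra radios together add little. On a graph with independence number $\alpha$, they improve on one fixed channel per user by a factor of at most $e^{K\alpha/(2N)}$. On a complete graph they add nothing, provided that some optimal single-channel allocation places at least two users on every channel.

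***Index Terms***—Slotted ALOHA, collision channel, proportional fairness, channel hopping, multi-radio networks.

## I. Introduction

Distributed spectrum access is commonly posed as an allocation problem. Each user selects its channels, keeps them, and contends for them with its neighbors. Cohen, Nedić and Srikant [1] study this problem for slotted ALOHA on an interference graph. For one channel per user, they give a learning algorithm that reaches the proportionally fair allocation with high probability. They leave the case of several channels per user open.

A user that already tosses a coin in every slot could also let the coin choose the channel. Fixing the channels is therefore a restriction, and an allocation that is globally optimal in the sense of [1] need not be optimal among all ALOHA strategies. This paper determines how much the restriction can cost.

### A. Fixed Channels, Hopping, and Multiple Radios

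A selfish user has no reason to hop, because its rate is linear in its own strategy. Moreover, [1] shows that on regular graphs with equal channels, fixed equilibrium allocations can outperform uniformly random channel selection by a factor approaching $e$.

Under proportional fairness, however, hopping can help. A user that stays on one channel places all of its interference on the neighbors using that channel. A hopping user spreads the interference, and the logarithmic objective rewards this. Thus, the first question is whether the gain stays bounded as the numbers of users and channels grow. The second is whether hopping, or additional radios, still helps when the network is crowded.

### B. Main Results

Performance is measured by the geometric mean of the user rates, and access is memoryless and independent across users.

We first consider arbitrary graphs and channel rates. (i) Hopping with $M$ radios gains a factor of at most $3e^{-2/3}$ over fixed sets of at most $M$ channels with one attempt probability per user. The constant is sharp for $M=1,2$, and for every $M$ the worst case is at least $e^{1/e}\approx1.445$ (Theorem 1). For $M=1$, gains approaching $4/e$ occur even when all channel rates are equal (Proposition 1). (ii) Against one fixed channel per user, the worst-case gain from hopping with $M$ radios is exactly $3e^{-2/3}$ for $M=1$, $3e^{-1/3}$ for $M=2$, and $M$ for $M\ge3$ (Theorem 2). (iii) Against at most $M$ fixed channels with separate attempt probabilities, the worst-case gain is $1+\sqrt{8/(27M)}+O(M^{-3/4})$ (Theorem 3).

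Second, we consider congested networks. (i) For every $M$, hopping with $M$ radios adds at most $K\alpha/2$ to the optimal single-channel sum-log rate, where $\alpha$ is the independence number (Theorem 4). This bound does not depend on $N$. (ii) On a complete graph, an optimal single-channel allocation with at least two users on every channel is exactly optimal for every $M$ (Theorem 5). For such networks this solves the multi-channel problem raised in [1], in the version where a user may occupy at most $M$ channels. We do not solve that problem exactly on general graphs.

### C. Related Work

**Proportional Fairness with Fixed Channels.** Kar, Sarkar and Tassiulas [2] showed that local information determines the optimal attempt probabilities on a single channel. Hou and Gupta [3] added channel selection through Gibbs sampling, and [1] did so through log-linear learning. Cohen and Leshem [4] treated fully connected networks. They write the rates for general probability vectors and then restrict each user to one channel. The fairness guarantees in these works are relative to fixed allocations.

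**Randomized Channel Access.** The closest work is that of Mohsenian-Rad and Wong [5]. They optimize per-channel probabilities in a related model that includes the receivers' interfaces, and report gains over combinatorial channel assignment in simulations. The idea that optimized hopping can help is thus not new. We know of no earlier worst-case analysis of the gain.

**Scheduled Access.** When airtime is divided without collisions, proportional fairness is a concave program. Liew and Zhang [6] showed that it has a solution in which at most $K-1$ users use more than one channel. The ALOHA problem is not jointly concave, and under the hypothesis of Theorem 5 no user needs a second channel.

**Techniques.** The proof of Theorem 3 sparsifies a vector by sampling, in the spirit of Maurey's method [7], and uses Srinivasan's dependent rounding [8]. Theorem 4 uses the random-order proof of the Caro–Wei bound [9]. The rate shares used for Theorem 5 are analogous to the spending variables in Shmyrev's program for linear markets [10].

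Section II sets out the model. Sections III and IV treat general and congested networks, respectively. Section V gives examples, and Section VI concludes.

## II. Network Model

The users $\mathcal N=\{1,\dots,N\}$ are the vertices of an undirected graph $G$, and $\mathcal I_n$ is the set of neighbors of user $n$. The channels are $\mathcal K=\{1,\dots,K\}$. A transmission by user $n$ on channel $k$ earns the collision-free rate $u_n(k)\ge0$ if no neighbor uses $k$ in that slot, and earns nothing otherwise. Every user is backlogged and has a positive rate on some channel.

In each slot, each user draws a set of channels from a fixed distribution, independently of the other users and of the past. Expected rates depend only on the probabilities $p_n(k)$ that user $n$ transmits on channel $k$:
$$
r_n(k)=u_n(k)p_n(k)\prod_{i\in\mathcal I_n}\bigl(1-p_i(k)\bigr),\qquad R_n=\sum_k r_n(k).\tag{1}
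$$
We therefore identify a strategy with the vector $p_n\in[0,1]^K$. We compare three strategy sets:
$$
\begin{aligned}
\mathcal S_M&=\{q\mathbf 1_S:\ 0\le q\le1,\ S\subseteq\mathcal K,\ |S|\le M\},\\
\mathcal F_M&=\{x\in[0,1]^K:\ x\text{ has at most }M\text{ nonzero entries}\},\\
\mathcal H_M&=\{x\in[0,1]^K:\ \textstyle\sum_kx_k\le M\}.
\end{aligned}
$$
The set $\mathcal S_M$ is the strategy set of [1], with "exactly $M$ channels" relaxed to "at most $M$". The two coincide for $M=1$. The set $\mathcal F_M$ allows a separate attempt probability on each fixed channel. The polytope $\mathcal H_M$ has the vertices $\mathbf 1_S$ with $|S|\le M$, so it describes all ways of hopping with $M$ radios. Note that $\mathcal S_M\subseteq\mathcal F_M\subseteq\mathcal H_M$.

Let $\phi(p)=\sum_n\log R_n$. For a strategy set $\mathcal C$, define
$$
\phi^*(\mathcal C)=\max_{p\in\mathcal C^N}\phi(p),\qquad W(\mathcal C)=e^{\phi^*(\mathcal C)/N}.
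$$
Thus $W(\mathcal C)$ is the optimal geometric mean rate.

**Definition 1.** The *worst-case gain* $\Gamma(\mathcal C,\mathcal C')$ is the supremum of $W(\mathcal C)/W(\mathcal C')$ over all $N$, $K$, graphs and collision-free rates.

Since $W$ is continuous in the collision-free rates, requiring them all to be positive would not change $\Gamma$.

For $t\ge0$, let $\psi(t)=(1+t)^{1+t}/t^t$, with $\psi(0)=1$. The maximum of $q(1-q)^t$ on $[0,1]$ is $1/\psi(t)$, attained at $q=1/(1+t)$. In particular, $\psi(1)=4$ and $\psi(2)=27/4$.

Suppose that each user $n$ uses one channel $k_n$ with probability $q_n$, and that $d_n$ of its neighbors are assigned the same channel. The terms of $\phi$ containing $q_n$ are $\log q_n+d_n\log(1-q_n)$. As in [1], the optimal choice is $q_n=1/(d_n+1)$, and the allocation has value
$$
\sum_n\bigl[\log u_n(k_n)-\log\psi(d_n)\bigr].\tag{2}
$$

## III. The Gain from Hopping: A General Setting

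### A. Single-User Formulation

Fix a profile with positive rates, and let the strategy $x$ of user $n$ vary. By (1), $R_n=a\cdot x$ for a nonnegative vector $a$. For a neighbor $m$, let $\bar R_m>0$ be its rate when $n$ is silent, and let $b_{mk}$ be the fraction of $\bar R_m$ earned on channel $k$. Then $R_m=\bar R_m(1-b_m\cdot x)$. Hence the product of all rates is a positive constant times the *local objective*
$$
f(x)=(a\cdot x)\prod_{m\in\mathcal I_n}(1-b_m\cdot x),\qquad b_m\ge0,\quad\sum_kb_{mk}=1.\tag{3}
$$
Let $B=\sum_mb_m$. Then
$$
f(x)\le(a\cdot x)\,e^{-B\cdot x}.\tag{4}
$$
For a vector $a$ and a set $S\subseteq\mathcal K$, we write $a(S)=\sum_{k\in S}a_k$.

**Lemma 1.** *Suppose that for every local objective $f$ and every $x\in\mathcal H_M$ with $f(x)>0$, some $\hat x\in\mathcal C$ satisfies $f(x)\le\gamma(x)f(\hat x)$. Then every $p\in\mathcal H_M^N$ with positive rates satisfies $\phi(p)\le\phi^*(\mathcal C)+\sum_n\log\gamma(p_n)$.*

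*Proof:* Replace the strategies one at a time, computing each local objective from the current profile. User $n$ still holds $p_n$ when its turn comes. Its replacement lowers $\phi$ by at most $\log\gamma(p_n)$, and so keeps all rates positive. ∎

**Lemma 2.** *For $t\ge0$ we have $1+et\le\psi(t)\le e(t+\frac12)$. For $t\ge1$ we have $\psi(t)\le1+3t$.*

*Proof:* We have
$$
\log\psi(t)=1+\int_t^{t+1}\log s\,ds,\qquad \frac{\psi'(t)}{\psi(t)}=\int_t^{t+1}\frac{ds}{s}\quad(t>0).
$$
Jensen's inequality gives $\psi(t)\le e(t+\frac12)$. Applied to $\log(1/s)$, it gives $\log\psi\ge1-\log(\psi'/\psi)$. Thus $\psi'\ge e$, and $\psi(t)\ge1+et$.

For $t\ge1$, convexity of $1/s$ gives
$$
\frac{\psi'(t)}{\psi(t)}\le\frac{2t+1}{2t(t+1)}\le\frac3{1+3t}.
$$
Integrating from $t=1$, where $\psi(1)=4$, proves the last claim. ∎

Define $q(t)=1$ for $t\le\frac12$, $q(t)=1/(2t)$ for $\frac12<t<1$, and $q(t)=1/(1+t)$ for $t\ge1$.

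**Lemma 3.** *Let $S\subseteq\mathcal K$ and $t=B(S)$. Then*
$$
f\bigl(q(t)\mathbf 1_S\bigr)\ge\frac{a(S)}{\min\{1+3t,\ e(t+\frac12)\}}.
$$

*Proof:* Write $q=q(t)$. Then $f(q\mathbf 1_S)=a(S)\,q\prod_m(1-qb_m(S))$, where the numbers $b_m(S)\in[0,1]$ sum to $t$.

If $t\ge1$, use $1-qb\ge(1-q)^b$ for $b\in[0,1]$. This gives $f(q\mathbf 1_S)\ge a(S)/\psi(t)$, and Lemma 2 applies.

If $t<1$, the product is at least $1-qt$. The quantity $q(1-qt)$ equals $1-t$ for $t\le\frac12$ and $1/(4t)$ otherwise. In both cases it is at least $1/(1+3t)$. Finally, $1+3t\le e(t+\frac12)$ on $[0,1]$, as is seen at the endpoints. ∎

### B. The Freezing Algorithm and Its Efficiency

The algorithm in Table I converts a hopping profile into a fixed one. Each user updates once, using its own measurements and one message from each neighbor.

**Table I. Freezing Algorithm**

| Step | Action |
|---|---|
| 1 | **Initialize** with any $p\in\mathcal H_M^N$ that has positive rates |
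| 2 | **for** $n=1,\dots,N$ **do** |
| 3 | obtain $a$ and $\{b_m\}_{m\in\mathcal I_n}$ for the current profile |
| 4 | choose $S$ with $\lvert S\rvert\le M$ maximizing $a(S)/(1+3B(S))$ |
| 5 | $p_n\leftarrow q(B(S))\mathbf 1_S$ |
| 6 | **end for** |

To obtain lower bounds, we build networks in which almost every user faces the same local objective. Split the channels into $K_0$ *free* channels and a set $\mathcal J$ of $J$ *anchored* channels. Let $u$ equal $1$ on free channels and $v>0$ on anchored ones, and put
$$
f_0(x)=(u\cdot x)\prod_{j\in\mathcal J}(1-x_j).
$$

**Lemma 4.** *For any two of the strategy sets in Section II, $\Gamma(\mathcal C,\mathcal C')\ge\max_{\mathcal C}f_0/\max_{\mathcal C'}f_0$.*

*Proof:* Take a complete bipartite graph. One side has $L$ users with rate vector $u$. The other has one *anchor* for each $j\in\mathcal J$, with rate $1$ on channel $j$ and $0$ elsewhere.

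A user $n$ on the first side earns at most $u\cdot p_n$, and anchor $j$ earns at most $\prod_{n=1}^L(1-p_n(j))$. Under $\mathcal C'$, the product of all rates is therefore at most $(\max_{\mathcal C'}f_0)^L$.

Now let all $L$ users play $x\in\mathcal C$, and let each anchor use its own channel with probability $1/L$. The product is at least $L^{-J}(1-1/L)^Lf_0(x)^L$. Take $(L+J)$-th roots and let $L\to\infty$. ∎

We use two evaluations of $f_0$. A set of $i$ free and $j$ anchored channels, with the best common attempt probability, has value
$$
(i+vj)/\psi(j).\tag{5}
$$
Next, put total probability $z\le K_0$ on the free channels and $y/J$ on each anchored channel. This strategy lies in $\mathcal H_M$ if $z+y\le M$ and $J\ge y$. As $J\to\infty$, its value tends to
$$
(z+vy)e^{-y}.\tag{6}
$$

**Theorem 1.** *For every network and every $M$, the freezing algorithm reduces the geometric mean rate by a factor of at most $3e^{-2/3}$. Moreover,*
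$$
\Gamma(\mathcal H_1,\mathcal S_1)=\Gamma(\mathcal H_2,\mathcal S_2)=3e^{-2/3},
$$
*and $e^{1/e}\le\Gamma(\mathcal H_M,\mathcal S_M)\le3e^{-2/3}$ for $M\ge3$.*

*Proof:* Let $\mu$ be the maximum in Step 4. By Lemma 3, the new strategy has local value at least $\mu$. The inequality $a\cdot x\le\mu(1+3B\cdot x)$ holds at every vertex of $\mathcal H_M$, and hence on all of $\mathcal H_M$. By (4),
$$
f(x)\le\mu\max_{y\ge0}(1+3y)e^{-y}=3e^{-2/3}\mu.
$$
The replacement argument of Lemma 1 gives the upper bounds.

For the lower bounds, apply Lemma 4 with $K_0=1$ and the following parameters.

| $M$ | $v$ | $z$ | $y$ | value of (6) |
|---|---|---|---|---|
| $1$ | $4$ | $1/3$ | $2/3$ | $3e^{-2/3}$ |
| $2$ | $3$ | $1$ | $2/3$ | $3e^{-2/3}$ |
| $\ge3$ | $e$ | $1$ | $1-1/e$ | $e^{1/e}$ |

In each row, (5) is at most $1$ whenever $i\le1$ and $i+j\le M$. For $M=1$ its nonzero values are $1$ and $4/4$. For $M=2$ they are $1$, $3/4$, $4/4$ and $8/9$. For $M\ge3$, use $1+ej\le\psi(j)$ from Lemma 2. ∎

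**Remark 1.** The upper bound does not depend on the collision model. Suppose that each user independently chooses between silence and finitely many transmission modes, such as power levels. Assume that payoffs are nonnegative, that a silent user earns zero, and that falling silent never harms another user. Then the product of the rates again has the form (3), with modes in place of channels and with the weaker condition $0\le b_{mk}\le1$. This condition suffices for Lemma 3 when $S$ is a singleton. Hence each user can be restricted to silence and one mode, at a total cost of at most the factor $3e^{-2/3}$ in the geometric mean.

The examples above use unequal channels. For one radio, most of the gain survives without them.

**Proposition 1.** *Over networks with $u_n(k)=1$ for all $n,k$, the supremum of $W(\mathcal H_1)/W(\mathcal S_1)$ is at least $4/e\approx1.472$.*

*Proof:* See Appendix A. ∎

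Next, we compare $M$ hopping radios with the single-channel optimum of [1].

**Theorem 2.** *We have $\Gamma(\mathcal H_M,\mathcal S_1)=3e^{M/3-1}$ for $M\in\{1,2\}$, and $\Gamma(\mathcal H_M,\mathcal S_1)=M$ for $M\ge3$.*

*Proof:* Let $\mu=\max_ka_k/(1+3B_k)$. By Lemma 3, some strategy in $\mathcal S_1$ has local value at least $\mu$. For $x\in\mathcal H_M$ we have $a\cdot x\le\mu(M+3B\cdot x)$, so (4) gives
$$
f(x)\le\mu\max_{y\ge0}(M+3y)e^{-y}.
$$
The maximum is attained at $y=\max\{0,1-M/3\}$ and equals the stated constant. Lemma 1 gives the upper bound.

For $M=1$, the lower bound is in Theorem 1. For $M=2$, use Lemma 4 with $K_0=2$, $v=4$, $z=5/3$ and $y=1/3$. Then $\max_{\mathcal S_1}f_0=1$, and (6) equals $3e^{-1/3}$. For $M\ge3$, take one isolated user and $M$ equal channels. ∎

### C. Separate Attempt Probabilities

By Theorem 1, the worst-case gain over $\mathcal S_M$ stays bounded away from $1$ as $M$ grows. The next theorem shows that the common attempt probability is responsible for this.

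**Theorem 3.** *As $M\to\infty$,*
$$
\Gamma(\mathcal H_M,\mathcal F_M)=1+\sqrt{\frac8{27M}}+O(M^{-3/4}).
$$

*Proof:* See Appendix B. ∎

## IV. Sufficiency of a Single Channel: A Congested Setting

In the worst-case networks of Section III, almost all users belong to one independent set. We now consider networks whose independence number $\alpha$ is small compared with $N/K$.

### A. Graphs with a Small Independence Number

**Lemma 5.** *For every $M$, some maximizer of $\phi$ over $\mathcal H_M^N$ satisfies $\sum_np_n(k)\le\alpha$ for every $k$.*

*Proof:* Choose a maximizer with the fewest nonzero entries. Then $p_n(k)>0$ implies $r_n(k)>0$, since otherwise $p_n(k)$ could be set to zero without lowering any rate.

Fix $k$, and let $w_n=r_n(k)/R_n$ and $D_n=\sum_{m\in\mathcal I_n}w_m$. If $0<p_n(k)<1$, decreasing this entry is feasible, so
$$
0\le\frac{\partial\phi}{\partial p_n(k)}=\frac{w_n}{p_n(k)}-\frac{D_n}{1-p_n(k)}.
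$$
Hence $p_n(k)\le w_n/(w_n+D_n)$. If $p_n(k)=1$, then $D_n=0$ and the same bound holds.

Give each user with $w_n>0$ an independent exponential clock of rate $w_n$. The users whose clocks ring before those of all their neighbors form an independent set. User $n$ belongs to it with probability $w_n/(w_n+D_n)$, so these probabilities sum to at most $\alpha$. ∎

**Theorem 4.** *For every network and every $M$,*
$$
\phi^*(\mathcal H_M)-\phi^*(\mathcal S_1)\le\frac{K\alpha}2.
$$
*Equivalently, $W(\mathcal H_M)\le e^{K\alpha/(2N)}W(\mathcal S_1)$. For $M\ge3$, the coefficient $1/2$ cannot be replaced by any number below $(\log3)/3\approx0.366$.*

*Proof:* For a local objective, let $\mu=\max_ka_k/(e(B_k+\frac12))$. By Lemma 3, some strategy in $\mathcal S_1$ has local value at least $\mu$. Put $\rho=\sum_kx_k$ and $y=B\cdot x$. By (4) and the inequality $et\le e^t$,
$$
f(x)\le\mu\,e\Bigl(\frac\rho2+y\Bigr)e^{-y}\le\mu\,e^{\rho/2}.
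$$
Apply Lemma 1 to the maximizer in Lemma 5. The total loss is at most $\frac12\sum_{n,k}p_n(k)\le K\alpha/2$.

For the last claim, let $3$ divide $K$, and take $\alpha$ disjoint cliques of $K/3$ users each, with unit collision-free rates. With one channel, no user earns more than $1$. With three radios, every user can earn $3$. ∎

**Remark 2.** Suppose that users lie in a disc of radius $r_0$ and interfere within distance $r$. Comparing areas gives $\alpha\le(1+2r_0/r)^2$. For fixed $r_0/r$ and $N\ge K$, the single-channel optimum is therefore within a factor $1+O(K/N)$ of the optimum for every number of radios. This holds for all collision-free rates.

### B. Fully Connected Networks

On a complete graph, the remaining gap closes once every channel is shared.

**Theorem 5.** *Let $G$ be complete. Then $\phi^*(\mathcal H_M)=\phi^*(\mathcal S_1)$ for every $M$ under any one of the following conditions:*

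*(a) Some allocation maximizing (2) has at least two users on every channel.*

*(b) For some $\kappa\ge1$, we have $u_n(k)\le\kappa u_n(k')$ for all $n,k,k'$, and $N\ge7\kappa K$.*

*(c) Each user has the same collision-free rate on all channels, and $N\ge K$.*

*Proof:* See Appendix C. ∎

**Remark 3.** Appendix C also shows that on a complete graph, (2) is a linear assignment term plus a concave function of each channel's load. Maximizing it is a minimum-cost flow problem. Under the conditions of Theorem 5, one flow computation therefore solves the proportional fairness problem over $\mathcal S_M$, $\mathcal F_M$ and $\mathcal H_M$ for all $M$.

## V. Numerical Examples

The following examples are evaluated in closed form.

We first consider a small number of channels. In the network of Lemma 4 with $K_0=1$, $v=4$ and $J=K-1$, the gain of $\mathcal H_1$ over $\mathcal S_1$ tends, as $L\to\infty$, to
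$$
\max_{0\le y\le1}(1+3y)(1-y/J)^J=3\Bigl(1-\frac2{3K}\Bigr)^K.
$$
This is about $1.333$, $1.447$ and $1.505$ for $K=2$, $4$ and $10$. Thus, few channels are needed to come close to the constant in Theorem 1.

Second, "two" cannot be replaced by "one" in Theorem 5(a). Take two adjacent users with $u_1=(1,0)$ and $u_2=(16,1)$. Sharing channel 1 gives a rate product of $1$, and so does using separate channels. Hence an optimal allocation has one user on each channel. The hopping profile $p_1=(\frac12,0)$, $p_2=(\frac12,\frac12)$ gives the product $\frac14\cdot\frac92=\frac98$.

Third, completeness cannot be dropped from Theorem 5(a). Take the path $1,2,3,4,5$ with $u_1=u_2=(1,0)$, $u_3=(1,1)$ and $u_4=u_5=(0,1)$. Both optimal allocations have at least two users on each channel, and their rate product is $1/1728$. Now let the end users transmit with probability $\frac12$, users 2 and 4 with probability $\frac25$, and user 3 with probability $\frac13$ on each channel. The rates are $\frac3{10},\frac2{15},\frac25,\frac2{15},\frac3{10}$, with product $2/3125>1/1728$.

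## VI. Conclusion

The cost of fixing channels was studied for proportionally fair, memoryless ALOHA on an interference graph. Hopping with $M$ radios raises the geometric mean rate by a factor of at most $3e^{-2/3}$ over fixed sets of at most $M$ channels, and this is sharp for one and two radios. With separate attempt probabilities, the worst-case relative gain is asymptotic to $\sqrt{8/(27M)}$. When $N\gg K\alpha$, one fixed channel per user is nearly optimal for any number of radios. On complete graphs satisfying Theorem 5, it is exactly optimal.

Three constants remain undetermined. For $M\ge3$, $\Gamma(\mathcal H_M,\mathcal S_M)$ lies in $[e^{1/e},3e^{-2/3}]$. The worst-case single-radio gain with equal rates lies in $[4/e,3e^{-2/3}]$. The best coefficient in Theorem 4 that is valid for all $M$ lies in $[(\log3)/3,1/2]$.

## VII. Appendix

### A. Proof of Proposition 1

Fix $K\ge2$, let $T\to\infty$, and put $\ell=\lceil\sqrt{\log T}\rceil$ and $L=\ell T$. Create anchors $(i,t)$ for $1\le i\le K$ and $1\le t\le T$. Two anchors are adjacent exactly when their first coordinates differ, so the anchors form a complete $K$-partite graph. For each $t$, add $\ell$ users adjacent only to $(1,t),\dots,(K,t)$. Then $N=(1+o(1))L$.

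*Step 1: A Hopping Profile.* Let anchor $(i,t)$ use channel $i$ with probability $1/\ell$, and let every other user put probability $1/K$ on each channel. Each anchor earns $\ell^{-1}(1-1/K)^\ell$, and every other user earns $1-1/\ell$. Hence
$$
\phi^*(\mathcal H_1)\ge L\bigl[K\log(1-1/K)-o(1)\bigr].
$$

*Step 2: Fixed Allocations.* We show that $\sum_n\log\psi(d_n)\ge(1-o(1))L\log4$, uniformly over allocations. We may assume that the sum is at most $L\log4$.

Call an anchor *good* if $d_n\le\sqrt T$. Since $\psi(d)\ge\max\{1,d\}$, at most $2L\log4/\log T=o(T)$ anchors are not good. For large $T$, each part $i$ therefore has more than $\sqrt T$ good anchors on some channel $c_i$.

No good anchor in another part can use $c_i$. Hence $c_1,\dots,c_K$ are distinct, they exhaust the channels, and every good anchor in part $i$ uses $c_i$. For all but $o(T)$ values of $t$, the anchors $(1,t),\dots,(K,t)$ thus occupy every channel. Each of the $\ell$ users attached to them has $d_n\ge1$ and contributes at least $\log4$ to the sum. This proves the claim.

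By (2), the gain is at least $4(1-1/K)^K-o(1)$. Letting $K\to\infty$ completes the proof. ∎

### B. Proof of Theorem 3

Throughout, $M$ is large and all implied constants are absolute. We use the following fact [8]. Given numbers $\pi_k\in[0,1]$, there is a random set that contains each $k$ with probability $\pi_k$, has size $\lfloor\sum_k\pi_k\rfloor$ or $\lceil\sum_k\pi_k\rceil$, and whose membership indicators have pairwise nonpositive covariances.

*Step 1: Optimality Conditions.* Let $x$ maximize a local objective $f$ over $\mathcal H_M$, with $f(x)>0$. Discard the channels with $x_k=0$, and define
$$
s_k=\frac{a_k}{a\cdot x},\qquad\beta_{mk}=\frac{b_{mk}}{1-b_m\cdot x},\qquad c_k=\sum_m\beta_{mk},\qquad g_k=s_k-c_k.
$$
Then $g=\nabla\log f(x)$. Every coordinate of $x$ can be decreased, so $g\ge0$. Put $V=\sum_kx_kc_k$. Since $\sum_kx_ks_k=1$, we have $\sum_kx_kg_k=1-V$ and $0\le V\le1$. Moreover,
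$$
x_k<1\quad\Longrightarrow\quad s_k\le c_k+1/M.\tag{7}
$$
Indeed, if $\sum_jx_j<M$, then $x_k$ can be increased, so $g_k\le0$. Otherwise, probability can be moved to $k$ from any other channel $j$. Then $g_k\le g_j$ for all $j$, and $Mg_k\le\sum_jx_jg_j\le1$.

Set $\theta=\sqrt{2\max\{1-V,\,1/8\}/M}$. Since $2V^2(1-V)\le8/27$ and $1/4\le8/27$,
$$
\frac1{2\sqrt M}\le\theta\le\sqrt{\frac2M},\qquad\theta V\le\sqrt{\frac8{27M}}.\tag{8}
$$

*Step 2: Sampling the Channels.* Partition the channels into
$$
\mathcal K_1=\{k:x_ks_k\ge\theta\},\quad\mathcal K_2=\{k:x_ks_k<\theta\le s_k\},\quad\mathcal K_3=\{k:s_k<\theta\}.
$$
Let $P$ and $V'$ be the sums of $x_k$ and of $x_kc_k$, respectively, over $\mathcal K_1\cup\mathcal K_2$. On this set $s_k\ge\theta$, so $P\le1/\theta\le2\sqrt M$. Define
$$
\eta=\frac{V'/\theta+1}{M-P}=\frac{V'}{\theta M}+O(1/M)=O(M^{-1/2}).
$$
We select channel $k$ with probability $\pi_k$ and give it the attempt probability $\hat x_k$ shown below. Unselected channels get $\hat x_k=0$.

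| group | $\pi_k$ | $\hat x_k$ if selected |
|---|---|---|
| $\mathcal K_1$ | $1$ | $x_k$ |
| $\mathcal K_2$ | $x_ks_k/\theta$ | $\theta/s_k$ |
| $\mathcal K_3$ | $(1-\eta)x_k$ | $1$ |

The selection uses the fact above, independently on $\mathcal K_2$ and on $\mathcal K_3$.

On $\mathcal K_1\cup\mathcal K_2$ we have $\pi_k=\min\{1,x_ks_k/\theta\}\le x_k+x_kc_k/\theta$. This is immediate if $x_k=1$, and otherwise follows from (7) and $\theta\ge1/M$. Therefore
$$
\sum_k\pi_k\le P+V'/\theta+(1-\eta)(M-P)=M-1.
$$
Fewer than $\sum_k\pi_k+2$ channels are selected, so $\hat x\in\mathcal F_M$ always.

*Step 3: The Expected Loss.* Let $\delta=\hat x-x$. Then
$$
\frac{f(\hat x)}{f(x)}=(1+s\cdot\delta)\prod_m(1-\beta_m\cdot\delta).\tag{9}
$$
Define $\Lambda=-g\cdot\delta$ and $Z=(s\cdot\delta)^2+\sum_m(\beta_m\cdot\delta)^2$. Since $x$ is optimal on the convex set $\mathcal H_M$, which contains $\hat x$, we always have $\Lambda\ge0$.

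The mean of $\delta_k$ is $-\eta x_k$ on $\mathcal K_3$ and zero elsewhere. Using $\theta^2\ge2(1-V)/M$,
$$
\mathbb E\Lambda\le\eta(1-V)\le\theta V'/2+O(1/M).\tag{10}
$$
The squared means of the linear forms in $Z$ sum to at most $2\eta^2=O(1/M)$. Each form has nonnegative coefficients, so its variance is at most the sum of the variances of its terms.

The variance of $\delta_k$ is zero on $\mathcal K_1$, at most $\theta x_k/s_k$ on $\mathcal K_2$, and at most $x_k$ on $\mathcal K_3$. Since $c_k\le s_k$, in all cases $c_k^2\operatorname{Var}\delta_k\le\theta x_kc_k$. Thus
$$
\sum_m\operatorname{Var}(\beta_m\cdot\delta)\le\sum_kc_k^2\operatorname{Var}\delta_k\le\theta V.\tag{11}
$$

It remains to bound $\operatorname{Var}(s\cdot\delta)$, which has three kinds of contribution.

- The sum of $s_k\hat x_k$ over $\mathcal K_2$ is $\theta$ times the number of channels selected there. Its variance is at most $\theta^2/4$.
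- If $k\in\mathcal K_3$ and $x_k=1$, then $\operatorname{Var}\delta_k\le\eta$, so $s_k^2\operatorname{Var}\delta_k\le\eta\theta x_ks_k$.
- If $k\in\mathcal K_3$ and $x_k<1$, then (7) gives $s_k^2\operatorname{Var}\delta_k\le\theta x_kc_k+x_ks_k/M$.

Summing these contributions,
$$
\operatorname{Var}(s\cdot\delta)\le\theta(V-V')+O(1/M).\tag{12}
$$
By (10)–(12), $\mathbb E[\Lambda+Z/2]\le\theta V+O(1/M)$. By (8), this is at most $\varepsilon=\sqrt{8/(27M)}+C/M$ for an absolute constant $C$.

*Step 4: The Upper Bound.* Choose an outcome with $\Lambda+Z/2\le\varepsilon$. Since $\Lambda\ge0$, every linear form in (9) has absolute value at most $\sqrt{2\varepsilon}<1$. For $|t|\le r<1$ we have $\log(1+t)\ge t-t^2/(2(1-r))$. Hence
$$
\log\frac{f(x)}{f(\hat x)}\le\Lambda+\frac{Z}{2(1-\sqrt{2\varepsilon})}\le\frac{\varepsilon}{1-\sqrt{2\varepsilon}}=\sqrt{\frac8{27M}}+O(M^{-3/4}).
$$
Since $x$ maximizes $f$, the same $\hat x$ serves for every strategy in $\mathcal H_M$. Lemma 1 gives this upper bound for $\log\Gamma(\mathcal H_M,\mathcal F_M)$.

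*Step 5: The Lower Bound.* Use Lemma 4 with $K_0=M$ and $v=3M$. With $z=M-\frac23$ and $y=\frac23$, the value (6) is $(3M-\frac23)e^{-2/3}$.

Suppose that $x\in\mathcal F_M$ uses $j$ anchored channels, with probabilities $x_1,\dots,x_j$. It uses at most $M-j$ free channels. Put $t=\frac23+\frac j{3M}$. The arithmetic–geometric mean inequality, applied to $j+1$ factors, gives
$$
\frac{f_0(x)}{3M}\le\Bigl(\frac{M-j}{3M}+\sum_{i=1}^jx_i\Bigr)\prod_{i=1}^j(1-x_i)\le\Bigl(1-\frac t{j+1}\Bigr)^{j+1}.
$$
The logarithm of the right-hand side is at most
$$
-t-\frac{t^2}{2(j+1)}\le-\frac23+\frac1{3M}-\frac{j+1}{3M}-\frac2{9(j+1)}\le-\frac23+\frac1{3M}-\sqrt{\frac8{27M}}.
$$
Therefore $\log\Gamma(\mathcal H_M,\mathcal F_M)\ge\sqrt{8/(27M)}-O(1/M)$. Exponentiating the two bounds completes the proof. ∎

### C. Proof of Theorem 5

Let $h(t)=t\log t$, with $h(0)=0$. Define $\xi(0)=0$ and
$$
\xi(j)=-j\log\psi(j-1)=j\,[h(j-1)-h(j)],\qquad j\ge1.
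$$
By (2), an allocation with $N_k$ users on channel $k$ has value $\sum_n\log u_n(k_n)+\sum_k\xi(N_k)$. Let $\bar\xi$ be linear between consecutive integers, with $\bar\xi(j)=\xi(j)$ for integers $j\ge1$ but $\bar\xi(0)=1$.

*Step 1: Concavity.* The first three slopes of $\bar\xi$ are $-1$, $-\log16$ and $-\log(19683/1024)$, which decrease. For real $j\ge2$, the second derivative of $-j\log\psi(j-1)$ is $t-2\log(1+t)<0$, where $t=1/(j-1)\in(0,1]$. Hence $\bar\xi$ is concave. The sequence $\xi(0),\xi(1),\dots$ is also concave, since its first increment is $0$.

*Step 2: Eliminating the Attempt Probabilities.* Take any $p\in[0,1]^{N\times K}$ with positive rates. Define the shares $w_{nk}=r_n(k)/R_n$ and the loads $\lambda_k=\sum_nw_{nk}$. Below, terms with a zero coefficient are omitted. Since $\log R_n=\sum_kw_{nk}\log(r_n(k)/w_{nk})$ and $G$ is complete,
$$
\phi(p)=\sum_{n,k}\Bigl[w_{nk}\log u_n(k)+w_{nk}\log\frac{p_n(k)}{w_{nk}}+(\lambda_k-w_{nk})\log\bigl(1-p_n(k)\bigr)\Bigr].
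$$
Hold $w$ fixed. Each bracket is zero if $\lambda_k=0$, and is otherwise largest at $p_n(k)=w_{nk}/\lambda_k$. Therefore
$$
\phi(p)\le\sum_{n,k}w_{nk}\log u_n(k)+\sum_k\sum_n\bigl[h(\lambda_k-w_{nk})-h(\lambda_k)\bigr].\tag{13}
$$

*Step 3: Bounding One Channel.* We claim that every $w\in[0,1]^N$ with sum $\lambda$ satisfies
$$
\sum_n\bigl[h(\lambda-w_n)-h(\lambda)\bigr]\le\bar\xi(\lambda).\tag{14}
$$
Write $\lambda=j+t$, with $j$ an integer and $0\le t<1$. For fixed $\lambda$, the left-hand side is convex in $w$. It is therefore largest at a vertex, where $j$ entries equal $1$, at most one further entry equals $t$, and the rest vanish.

If $j=0$, the value at a vertex is $-t\log t\le1-t=\bar\xi(t)$. If $j\ge1$, it is
$$
H(t)=j\,h(j+t-1)+h(j)-(j+1)h(j+t).
$$
We have $H(0)=\xi(j)$ and $H(1)=\xi(j+1)$, and for $0<t<1$,
$$
H''(t)=\frac{1-t}{(j+t-1)(j+t)}>0.
$$
Thus $H$ lies below its chord, which proves (14).

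*Step 4: Integrality.* Let $Q$ be the polytope of nonnegative $N\times K$ matrices with unit row sums that vanish wherever $u_n(k)=0$. The shares of Step 2 lie in $Q$. By (13) and (14), for every $M$,
$$
\phi^*(\mathcal H_M)\le\max_{w\in Q}\Psi(w),\qquad\Psi(w)=\sum_{n,k}w_{nk}\log u_n(k)+\sum_k\bar\xi(\lambda_k).\tag{15}
$$
The function $\Psi$ is concave. For integers $j_k$, it is affine on the cell $Q\cap\{j_k\le\lambda_k\le j_k+1\text{ for all }k\}$. Each nonempty cell has integral vertices, because the incidence matrix of a bipartite graph is totally unimodular.

An integral point with all $\lambda_k\ge1$ is an allocation, and there $\Psi$ equals its value (2). Hence
$$
\Psi(w)\le\phi^*(\mathcal S_1)\quad\text{for all }w\in Q\text{ with }\min_k\lambda_k\ge1.\tag{16}
$$

*Step 5: The Three Conditions.* Under (a), let $w^*$ be the given optimal allocation, so that $\Psi(w^*)=\phi^*(\mathcal S_1)$. Its loads are at least $2$, so (16) holds on a neighborhood of $w^*$ in $Q$. Thus $w^*$ is a local maximum of the concave function $\Psi$, and hence a global one. By (15), $\phi^*(\mathcal H_M)\le\phi^*(\mathcal S_1)$. The reverse inequality holds because $\mathcal S_1\subseteq\mathcal H_M$.

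Under (b), suppose that an optimal allocation has a channel with at most one user. Another channel has $j\ge7\kappa$ users. Move one of them to the first channel. Its term $\log u_n(k_n)$ falls by at most $\log\kappa$, and the receiving channel's term falls by at most $\log16$. Since $\psi$ is increasing, the term of the channel it leaves rises by
$$
\xi(j-1)-\xi(j)\ge\log\psi(j-1)\ge\log\bigl(1+e(7\kappa-1)\bigr)>\log(16\kappa),
$$
where we used Lemma 2. This contradicts optimality, so (a) holds.

Under (c), the first sum in $\Psi$ is constant on $Q$. By concavity, the second is largest when every $\lambda_k$ equals $N/K\ge1$. Then (15) and (16) give the result. ∎
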